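\documentclass[11pt]{article}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb}
\usepackage[round]{natbib}
\numberwithin{equation}{section}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{{\sf E}}
\newcommand{\PP}{{\sf P}}
\newcommand{\Cov}{{\sf Cov}}
\newcommand{\Oas}{O_{a.s.}}

\begin{document}

\title{A Simple Proof of Consistent Change Point Detection\\ for Nonparametric Regression under Strong Mixing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Yang, Li and Zhang showed that a CUSUM statistic built from Nadaraya-Watson estimates detects and locates, almost surely, a change in the regression function of a strongly mixing process. We give a short and self-contained proof. The main step is to stop a product of exponentials when it first exceeds a fixed level, after which the covariance bound for bounded variables is enough. No coupling, martingale approximation or quoted exponential inequality is needed. One argument covers polynomial and geometric mixing, with or without a change. It also lowers the bound under no change from $\log^4n/(nh_n)$ to $\log n/(nh_n)$ and gives a rate for the change point estimator. Three conditions that the original proof uses tacitly are stated explicitly, and examples show that none of them can be dropped.

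\medskip
\noindent\textbf{Mathematics Subject Classification} Primary 62G05; Secondary 62G08, 62G20, 62M10
\end{abstract}

\section{Introduction}\label{sec1}

The relation between a response and a covariate may change while a time series is being recorded. Given the whole sample, one then has to decide whether a change took place and to estimate its time. We study both questions in the model
\begin{equation}\label{model}
Y_t=\begin{cases}\varphi_1(X_t)+\epsilon_t,&1\le t\le k,\\ \varphi_2(X_t)+\epsilon_t,&k<t\le n,\end{cases}
\end{equation}
in which the time $k$ and the functions $\varphi_1,\varphi_2$ are unknown.

Several methods are available. \citet{Wang08} compared two kernel estimates in the supremum norm for long-memory data. \citet{MN19} tested for a change with the marked empirical process of residuals, and \citet{MS20} obtained from that process an estimator with rate $O_P(1/n)$. \citet{YLZ}, hereafter YLZ, compared two kernel estimates through a sum of squares. Their main result (Theorem 3, resting on Theorems 1 and 2) is that thresholding and maximizing this statistic answer both questions almost surely. Their proof, the only one we know of, has seven lemmas. The first is the exponential inequality of \citet[Theorem 1.3]{Bo98}, which depends on the coupling theorem of \citet{Br83}. Four others apply it, one for each kernel sum and each mixing rate.

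That proof could be tightened by quoting a stronger inequality, such as those of \citet{Rio95}, \citet{Li96} or \citet[Chapter 6]{Rio17}. The difficulty would then sit in the quoted result, which constructs independent copies of block sums and applies an inequality for independent variables. \citet[Proposition 1.11]{DGM10} avoid coupling, but need a martingale approximation, a martingale exponential inequality and control of the conditional variances. A third approach factorizes the Laplace transform by a covariance inequality, see \citet{Ca83} and \citet{MPR09}. Its error term contains the supremum of the whole product of exponentials, which is too large for a polynomial mixing rate to absorb.

This paper simplifies the proof in three ways. Firstly, we stop the product of exponentials at level $n^2$. The large supremum disappears, and a maximal inequality follows in a few lines from the definition of the mixing coefficient (Lemma \ref{lem1}). Secondly, a single application of it handles both kernel sums and both mixing rates, with no union bound over time (Lemma \ref{lem2}). Thirdly, one uniform approximation of the statistic (Lemma \ref{lem3}) yields all three theorems.

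Inequalities like Lemma \ref{lem1} are known from the works just cited, and our contribution is the route to it. The stopping argument is that of \citet{Vi39}, with the supermartingale property replaced by the covariance bound of \citet{Ib62}; we have not seen this combination elsewhere. Alternating blocks go back to Bernstein. Truncation and the splitting of the covariance sum are standard and are used by \citet{Bo98} and YLZ, and the limiting profile of the statistic appears in YLZ's proof of their Theorem 3.

Section \ref{sec2} recalls the procedure, and Section \ref{sec3} states the assumptions and the theorems. Section \ref{sec4} shows by examples why the tacit conditions are needed. Section \ref{sec5} is a short discussion, and the appendix contains the complete proofs.

The following notation is used throughout.
\begin{description}
\item[1.] $\lfloor a\rfloor$ is the integer part of $a$, $\|\cdot\|_p$ is the $L_p$-norm for Lebesgue measure, and $\mathcal S^\circ$ is the interior of a set $\mathcal S$.
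\item[2.] $C$ is a finite constant, independent of $n$ and of the time indices, whose value may vary. Inequalities involving $n$ are meant for all large $n$.
\item[3.] $A_n=\Oas(b_n)$ means that, for some nonrandom $C$, almost surely $|A_n|\le Cb_n$ for all large $n$. $A_n=o_{a.s.}(1)$ means that $A_n\to0$ almost surely.
\item[4.] For $\sigma$-fields $\mathcal A,\mathcal B$, put $\alpha(\mathcal A,\mathcal B)=\sup_{A\in\mathcal A,B\in\mathcal B}|\PP(A\cap B)-\PP(A)\PP(B)|$. The mixing coefficient $\alpha(j)$ is its supremum, over $n$ and $s$, for the $\sigma$-fields generated by $\{X_t,Y_t\}_{t\le s}$ and $\{X_t,Y_t\}_{t\ge s+j}$.
\end{description}

\section{Preliminary and methodology}\label{sec2}

Let $l\in\{0,1\}$ be the number of changes. For $l=0$ the model is $Y_t=\varphi(X_t)+\epsilon_t$ with $\varphi(x)=\E[Y_t|X_t=x]$, and for $l=1$ it is (\ref{model}). The \emph{stable periods} are $\{1,\dots,n\}$ in the first case, and $\{1,\dots,k\}$ and $\{k+1,\dots,n\}$ in the second.

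For a kernel $K$ and a bandwidth $h_n$, write $K_{h_n}(\cdot)=K(\cdot/h_n)/h_n$. The Nadaraya-Watson (N-W) estimate from the observations $s,\dots,u$ is
\[
\widehat\varphi_{s,u}(x)=\frac{\sum_{t=s}^uY_tK_{h_n}(X_t-x)}{\sum_{t=s}^uK_{h_n}(X_t-x)},
\]
with $0/0=0$. Fix grid points $x_1,\dots,x_m$ in $\mathcal X=({\sf supp}[X_1])^\circ$. The CUSUM statistic of YLZ is
\begin{equation}\label{eqw}
W_{1,n}(t)=\frac{t(n-t)}{n^2}\sum_{i=1}^m\left|\widehat\varphi_{1,t}(x_i)-\widehat\varphi_{t+1,n}(x_i)\right|^2 .
\end{equation}
Fix $0<\delta\le1/2$, let $\Delta_n=\lfloor n\delta\rfloor$, and put
\[
W_n^*=\max_{\Delta_n\le t\le n-\Delta_n}W_{1,n}(t).
\]
Let $\widehat k$ be any point at which this maximum is attained, and let $\widehat\theta=\widehat k/n$. Given a threshold $\xi_n$, the procedure reports $\widehat l=1$ if $W_n^*>\xi_n$ and $\widehat l=0$ otherwise.

\section{Asymptotics}\label{sec3}

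We keep the eight assumptions of YLZ and their numbering.

\begin{assumption}\label{a1}
(PSM) $\{X_t,\epsilon_t\}$ is strictly stationary, and $\alpha(j)\le C_1j^{-\gamma}$ for some $\gamma>11/2$.
\end{assumption}

\begin{assumption}\label{a2}
(GSM) $\{X_t,\epsilon_t\}$ is strictly stationary, and $\alpha(j)\le C_1\rho^j$ for some $0<\rho<1$.
\end{assumption}

\begin{assumption}\label{a3}
$n^\omega h_n$ has a finite positive limit, where $0<\omega<1-\frac{14}{2\gamma+3}$ under PSM and $0<\omega<1$ under GSM.
\end{assumption}

\begin{assumption}\label{a4}
$K$ is symmetric, nonnegative, bounded and integrable, with $\|K\|_1>0$.
\end{assumption}

\begin{assumption}\label{a5}
The following holds in each stable period. The density $f$ of $X_t$ and the function $g(x)=\E[Y_t|X_t=x]f(x)$ are bounded. Let $p$, $f^{(j)}$ and $p^{(j)}$ be the densities of $(Y_t,X_t)$, $(X_{t+j},X_t)$ and $(Y_{t+j},Y_t,X_{t+j},X_t)$, and set
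\begin{align*}
F^{(j)}(u,v)&=f^{(j)}(u,v)-f(u)f(v),\\
G^{(j)}(u,v)&=\iint|yz|\,\big|p^{(j)}(y,z,u,v)-p(y,u)p(z,v)\big|\,dy\,dz .
\end{align*}
For some $p_F,p_G>2$, the norms $\|F^{(j)}\|_{p_F}$ and $\|G^{(j)}\|_{p_G}$ are bounded over $j\ge1$. Under PSM, $q:=1-2/\min\{p_F,p_G\}$ satisfies $q(\gamma-1)>1$.
\end{assumption}

\begin{assumption}\label{a6}
In each stable period, $\E[Y_t^2|X_t]\le C_4$ and $\E[e^{C_5|Y_t|}]\le C_6$ for positive constants $C_4,C_5,C_6$.
\end{assumption}

The last two assumptions concern only the case $l=1$.

\begin{assumption}\label{a7}
$k=\lfloor\theta n\rfloor$ with $\delta\le\theta\le1-\delta$. The functions $\varphi_1,\varphi_2$ are bounded and independent of $n$, and $\mathcal Y=\{x:\varphi_1(x)\ne\varphi_2(x)\}^\circ$ meets $\mathcal X$.
\end{assumption}

\begin{assumption}\label{a8}
The grid lies in $\mathcal X$, has fixed size $m$, and contains a point of $\mathcal Y$.
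\end{assumption}

In their proofs, YLZ draw two quantitative conclusions from membership of $\mathcal X$ and $\mathcal Y$. The proof of their Lemma 7 takes $x_i\in\mathcal X$ to give
\begin{equation}\label{posf}
f\text{ is bounded away from zero in a neighbourhood of }x_i .
\end{equation}
The proof of their Theorem 2 needs $x_i\in\mathcal Y$ to give
\begin{equation}\label{sign}
\varphi_1-\varphi_2\text{ has one sign and is bounded away from zero in a neighbourhood of }x_i .
\end{equation}
Each is automatic if the function concerned is continuous and nonzero at $x_i$. Neither follows from the assumptions read literally, and the statements for which they are used fail without them (Section \ref{sec4}). We therefore take (\ref{posf}) to hold at every grid point, as YLZ do. Condition (\ref{sign}) enters only the first sentence of Theorem \ref{thm2}. No continuity or smoothness is assumed.

All error terms are expressed through
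\[
r_n=\sqrt{\frac{\log n}{nh_n}}\longrightarrow0 .
\]
The corresponding quantity in YLZ is $\log^2n/\sqrt{nh_n}$, which is larger, so the next two bounds imply theirs.

\begin{theorem}\label{thm1}
Let $l=0$. Under PSM or GSM, Assumptions \ref{a3}--\ref{a6} and (\ref{posf}),
\[
W_n^*=\Oas(r_n^2)=\Oas\left(\frac{\log n}{nh_n}\right).
\]
\end{theorem}

For $l=1$, the size of the change is measured by
\[
\Lambda_{h_n}(x)=\frac{\E[(\varphi_1-\varphi_2)(X_1)K_{h_n}(X_1-x)]}{\E[K_{h_n}(X_1-x)]},\qquad
D_n=\sum_{i=1}^m\Lambda_{h_n}^2(x_i),\qquad \Gamma_n=\theta(1-\theta)D_n .
\]
By stationarity of $\{X_t,\epsilon_t\}$, this is the same $\Lambda_{h_n}$ as in YLZ.

\begin{theorem}\label{thm2}
If $l=1$, then under PSM or GSM, Assumptions \ref{a3}--\ref{a8} and (\ref{posf}), $\Lambda_{h_n}(x_i)$ is bounded away from zero for large $n$ at each grid point satisfying (\ref{sign}). With or without (\ref{sign}),
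\begin{equation}\label{eqT2}
\sqrt{W_n^*}=\sqrt{\Gamma_n}+\Oas(r_n)\qquad\text{and}\qquad W_n^*=\Gamma_n+\Oas(r_n).
\end{equation}
\end{theorem}

The main theorem concerns thresholds lying between these two levels.

\begin{theorem}\label{thm3}
Assume the conditions of Theorem \ref{thm1} or of Theorem \ref{thm2}. Let $\xi_n\ge M\log^4n/(nh_n)$ for some $M>0$, and let $\xi_n\le\Gamma_n$ if $l=1$.\\
(i) Almost surely $\widehat l=l$ for all large $n$, provided that for $l=1$
\begin{equation}\label{margin}
\xi_n<\Gamma_n-2Ar_n\sqrt{\Gamma_n},
\end{equation}
where $A$ is the constant implied in the first relation of (\ref{eqT2}).\\
(ii) If $l=1$, then $|\widehat\theta-\theta|=\Oas(r_n/\sqrt{\Gamma_n})=o_{a.s.}(1)$.
\end{theorem}

The margin (\ref{margin}) is the third tacit condition. YLZ deduce part (i) directly from their Theorem 2, so their argument needs $\Gamma_n-\xi_n$ to exceed an error term of order $\log^2n/\sqrt{nh_n}$. Our margin is smaller, so every threshold covered by their argument is covered here. Since $r_n/\sqrt{\Gamma_n}\le M^{-1/2}\log^{-3/2}n$, it is enough that $\xi_n\le(1-1/\log n)\Gamma_n$.

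\section{Practicalities and examples}\label{sec4}

The procedure is unchanged, so we refer to YLZ for simulations and real data. Here we show that the conditions on the grid and the threshold belong to the problem and are not a cost of our proof. Nothing in the appendix depends on this section.

Let $\{X_t\}$ be i.i.d.\ on $[-1,1]$, and let $\{\epsilon_t\}$ be i.i.d.\ $N(0,1)$ and independent of $\{X_t\}$. Take $K=\mathbf 1_{[-1,1]}$, $h_n=n^{-1/4}$, $m=1$, $x_1=0$, $\delta=\theta=1/2$, and $n$ even. Each example below then satisfies GSM and Assumptions \ref{a3}--\ref{a6}, and also Assumptions \ref{a7} and \ref{a8} when $l=1$. Let $N_1,N_2$ count the observations with $|X_t|\le h_n$ in the two halves of the sample, and let $V_n$ be the difference between the two averages of their errors. Given $\{X_t\}$ with $N_1N_2>0$, the law of $V_n$ is $N(0,1/N_1+1/N_2)$.

\subsection{Selection of grid points}

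Let $f(x)=|x|$, $l=0$ and $\varphi=0$. Then $0\in\mathcal X$, but (\ref{posf}) fails. We have $W_n^*=V_n^2/4$ and $2N_i/(nh_n^2)\to1$ in probability, so $nh_n^2W_n^*$ converges in law to $\chi_1^2$. A bound of order $\log^4n/(nh_n)$ would force it to converge to zero.

Next let $X_t$ be uniform, $\varphi_2=0$, and $\varphi_1=\mathbf 1_{[0,\infty)}-\mathbf 1_{(-\infty,0)}$. Then $\mathcal Y=\mathbb R$, but (\ref{sign}) fails at $0$, and $\Lambda_{h_n}(0)=0$ for every $n$.

\subsection{Selection of threshold}

Let $X_t$ be uniform, $\varphi_1=1$ and $\varphi_2=0$. Then $\Gamma_n=1/4$, $W_n^*=(1+V_n)^2/4$, and $2N_i/(nh_n)\to1$ in probability. Hence $\sqrt{nh_n}(W_n^*-\Gamma_n)$ converges in law to $N(0,1)$. For any fixed $B\ge0$, the threshold $\xi_n=\Gamma_n-B/\sqrt{nh_n}$ therefore misses the change with a probability that has a positive limit. Thus the margin in (\ref{margin}) is necessary up to a factor of order $\sqrt{\log n}$.

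\section{Conclusion and discussion}\label{sec5}

The strong consistency of the YLZ procedure follows from the covariance bound for bounded variables, one stopping time and the Borel-Cantelli lemma. The proof uses the mixing rate and the bandwidth exponent $\omega>0$ only through (\ref{cond}) below. Under PSM the theorems therefore remain true for $\gamma>3$ and $0<\omega<1-4/(\gamma+1)$. We do not claim that the rate in Theorem \ref{thm3}(ii) is optimal.

\section*{Appendix: Proofs}
\renewcommand{\theequation}{A.\arabic{equation}}
\setcounter{equation}{0}

Write $h=h_n$. Under either mixing assumption there is a $\gamma$ such that
\begin{equation}\label{cond}
\alpha(j)\le Cj^{-\gamma},\qquad q(\gamma-1)>1,\qquad(1-\omega)(\gamma+1)>4 .
\end{equation}
Under PSM the last inequality holds because $14(\gamma+1)>4(2\gamma+3)$. Under GSM any sufficiently large $\gamma$ will do.

Mixing is used through one fact. If $V$ and $V'$ take values in intervals of lengths $b$ and $b'$, then Fubini's theorem gives Hoeffding's identity and with it the bound
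\begin{equation}\label{cov}
|\Cov(V,V')|=\left|\iint\Cov\big(\mathbf 1_{\{V>u\}},\mathbf 1_{\{V'>v\}}\big)\,du\,dv\right|\le bb'\,\alpha\big(\sigma(V),\sigma(V')\big).
\end{equation}
The first lemma turns this into a maximal inequality.

\begin{lemma}\label{lem1}
Let $U_1,\dots,U_J$ have mean zero, with $|U_j|\le1$ and $\alpha(\sigma(U_1,\dots,U_{j-1}),\sigma(U_j))\le a$ for every $j$. Then, for $L\ge1$,
\[
\PP\left(\max_{j\le J}\,(U_1+\dots+U_j)>\log L+\sum_{j=1}^J\E[U_j^2]\right)\le\frac1L+eJa .
\]
\end{lemma}

\noindent\textbf{Proof of Lemma \ref{lem1}}

Put $R_j=\exp(U_j-\E[U_j^2])$, $M_0=1$ and $M_j=R_1\cdots R_j$. Then $0<R_j\le e$, and $\E[R_j]\le1$ because $e^u\le1+u+u^2$ for $|u|\le1$. Let $\tau$ be the first $j$ with $M_j>L$, or $\tau=J$ if there is none. The variable $H_j=M_{j-1}\mathbf 1_{\{\tau\ge j\}}$ is a function of $U_1,\dots,U_{j-1}$ with values in $[0,L]$. By telescoping and (\ref{cov}),
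\[
\E[M_\tau]=1+\sum_{j=1}^J\E[H_j(R_j-1)]\le1+\sum_{j=1}^J\Cov(H_j,R_j)\le1+eLJa .
\]
The event in the lemma implies $M_\tau>L$, so Markov's inequality finishes the proof.\hfill$\Box$

\medskip

The second lemma treats the numerator and the denominator of the N-W estimate together. An \emph{interval} means a set of consecutive integers in $\{1,\dots,n\}$.

\begin{lemma}\label{lem2}
Let $l\in\{0,1\}$, and assume PSM or GSM and Assumptions \ref{a3}--\ref{a6}. Fix $x$ and put $\kappa_s=K((X_s-x)/h)$. Let either $Z_s=1$ for all $s$ or $Z_s=Y_s$ for all $s$. Then, with the maximum taken over all intervals $I$,
\[
\max_I\Big|\sum_{s\in I}\big(Z_s\kappa_s-\E[Z_s\kappa_s]\big)\Big|=\Oas(nhr_n).
\]
\end{lemma}

\noindent\textbf{Proof of Lemma \ref{lem2}}

\emph{Truncation.} Let $T=\log^2n$, and let $\zeta_s$ be $Z_s\mathbf 1_{\{|Z_s|\le T\}}\kappa_s$ minus its mean. Then $|\zeta_s|\le b:=2T\|K\|_\infty$. By Assumption \ref{a6},
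\[
\E\sum_{s=1}^n\big|Z_s\kappa_s-\E[Z_s\kappa_s]-\zeta_s\big|\le C\sum_{s=1}^n\E\big[|Z_s|\mathbf 1_{\{|Z_s|>T\}}\big]\le Cne^{-C_5T/2}.
\]
This is summable in $n$, so the random sum on the left tends to zero almost surely. As $nhr_n\to\infty$, we may work with the $\zeta_s$. An interval meets each stable period in a difference of two initial segments of that period. It thus suffices to bound the initial sums of the $\zeta_s$ in one stable period, to which all indices now belong.

\emph{Variance.} Since $f$ and $\E[Z_s^2|X_s]$ are bounded, $\E[\zeta_s^2]\le C\E[\kappa_s^2]\le Ch$. Let $(\Phi_j,\nu)$ be $(|F^{(j)}|,p_F)$ if $Z_s=1$ and $(G^{(j)},p_G)$ if $Z_s=Y_s$. For $j\ge1$, H\"older's inequality gives
\[
|\E[\zeta_s\zeta_{s+j}]|\le\iint K\Big(\frac{u-x}h\Big)K\Big(\frac{v-x}h\Big)\Phi_j(u,v)\,du\,dv
\le h^{2-2/\nu}\|K\|_{\nu/(\nu-1)}^2\|\Phi_j\|_\nu\le Ch^{1+q}.
\]
By (\ref{cov}) the same covariance is at most $CT^2j^{-\gamma}$ in absolute value. Use the first bound for $j\le h^{-q}$ and the second for $j>h^{-q}$. For any interval $B$ in the period this yields
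\begin{equation}\label{var}
\E\Big[\Big(\sum_{s\in B}\zeta_s\Big)^2\Big]\le C|B|\big(h+T^2h^{q(\gamma-1)}\big)\le C|B|h,
\end{equation}
because $q(\gamma-1)>1$ and $h$ decays like a power of $n$.

\emph{Blocks.} Cut the period into consecutive blocks $B_1,\dots,B_J$ of length
\[
d=\lfloor1/(br_n)\rfloor=n^{(1-\omega)/2+o(1)},
\]
leaving fewer than $d$ indices at the end, and put $U_j=r_n\sum_{s\in B_j}\zeta_s$. Then $J\le n/d$ and $|U_j|\le1$, and (\ref{var}) gives $\sum_j\E[U_j^2]\le Cr_n^2nh=C\log n$. Apply Lemma \ref{lem1}, with $L=n^2$ and $a=\alpha(d)$, to the odd-numbered $U_j$, to the even-numbered $U_j$, and to their negatives. All initial sums of these four sequences are at most $C\log n$, except on an event of probability at most
\[
4n^{-2}+Cnd^{-\gamma-1}=4n^{-2}+n^{1-(1-\omega)(\gamma+1)/2+o(1)} .
\]
By (\ref{cond}) this is summable, so almost surely the exception occurs for only finitely many $n$. An initial sum of the $r_n\zeta_s$ consists of an initial sum of the odd $U_j$, an initial sum of the even $U_j$, and a remainder of absolute value at most $1$. Hence the initial sums of the $\zeta_s$ are uniformly $\Oas(r_n^{-1}\log n)=\Oas(nhr_n)$.\hfill$\Box$

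\medskip

The rest of the argument is deterministic. For $l=0$ we put $k=\lfloor n/2\rfloor$ and $\varphi_1=\varphi_2=\varphi$, so that $\Lambda_h=0$ and $D_n=0$. Define
\[
c(t)=\min\Big\{\frac kt,\frac{n-k}{n-t}\Big\},\qquad w(t)=\frac{t(n-t)}{n^2}\,c(t)^2 .
\]

\begin{lemma}\label{lem3}
Under the conditions of Theorem \ref{thm1} or of Theorem \ref{thm2}, $D_n$ is bounded and
\[
\max_{\Delta_n\le t\le n-\Delta_n}\Big|\sqrt{W_{1,n}(t)}-\sqrt{w(t)D_n}\Big|=\Oas(r_n).
\]
\end{lemma}

\noindent\textbf{Proof of Lemma \ref{lem3}}

Fix a grid point $x$. By (\ref{posf}),
\begin{equation}\label{mass}
\E[\kappa_s]=\E[\kappa_1]=h\int K(z)f(x+hz)\,dz\ge h/C .
\end{equation}
Put $\mu_s=\E[Y_s\kappa_s]/\E[\kappa_1]$. This is constant on each stable period, $|\mu_s|\le\sqrt{C_4}$, and $\mu_k-\mu_{k+1}=\Lambda_h(x)$. In particular $D_n$ is bounded.

Let $I=\{s,\dots,u\}$ have at least $\Delta_n$ elements, and let $\bar\mu_{s,u}$ be the average of $\mu_s,\dots,\mu_u$. Divide both $\sum_{t\in I}Y_t\kappa_t$ and $\sum_{t\in I}\kappa_t$ by $|I|\E[\kappa_1]\ge nh/C$. Lemma \ref{lem2} gives, uniformly in $I$,
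\[
\widehat\varphi_{s,u}(x)=\frac{\bar\mu_{s,u}+\Oas(r_n)}{1+\Oas(r_n)}=\bar\mu_{s,u}+\Oas(r_n).
\]
The difference $\bar\mu_{1,t}-\bar\mu_{t+1,n}$ equals $\frac{n-k}{n-t}\Lambda_h(x)$ for $t\le k$ and $\frac kt\Lambda_h(x)$ for $t\ge k$. Hence, uniformly in $\Delta_n\le t\le n-\Delta_n$ and $i\le m$,
\[
\widehat\varphi_{1,t}(x_i)-\widehat\varphi_{t+1,n}(x_i)=c(t)\Lambda_h(x_i)+\Oas(r_n).
\]
The lemma follows from (\ref{eqw}) and the triangle inequality in $\mathbb R^m$.\hfill$\Box$

\bigskip

\noindent\textbf{Proof of Theorem \ref{thm1}}

This is Lemma \ref{lem3} with $D_n=0$.\hfill$\Box$

\bigskip

\noindent\textbf{Proof of Theorem \ref{thm2}}

$\Lambda_h(x_i)$ is the mean of the bounded function $\varphi_1-\varphi_2$ under the probability density proportional to $K((u-x_i)/h)f(u)$. By (\ref{mass}), for each $\eta>0$ this density gives $\{|u-x_i|>\eta\}$ a mass at most $C\int_{|z|>\eta/h}K(z)\,dz\to0$. So (\ref{sign}) implies $\liminf_n|\Lambda_h(x_i)|>0$.

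Substituting the value of $c(t)$ on either side of $k$, and using $k(n-t)-t(n-k)=n(k-t)$, we obtain the identity
\begin{equation}\label{peak}
w(k)-w(t)=c(t)\,\frac{|t-k|}n .
\end{equation}
Thus $w$ is largest at $k$, which lies in $[\Delta_n,n-\Delta_n]$, and $w(k)=\theta(1-\theta)+O(1/n)$. Since $D_n$ is bounded and $1/n=O(r_n)$, Lemma \ref{lem3} gives the first relation in (\ref{eqT2}). Squaring gives the second.\hfill$\Box$

\bigskip

\noindent\textbf{Proof of Theorem \ref{thm3}}

All inequalities below hold almost surely for large $n$.

(i) If $l=0$, then $W_n^*\le Cr_n^2\le\xi_n$ by Theorem \ref{thm1}. If $l=1$, then by (\ref{eqT2}) and (\ref{margin}),
\[
W_n^*\ge\Gamma_n+2\sqrt{\Gamma_n}\big(\sqrt{W_n^*}-\sqrt{\Gamma_n}\big)\ge\Gamma_n-2Ar_n\sqrt{\Gamma_n}>\xi_n .
\]

(ii) We have $c(t)\ge\Delta_n/n\ge\delta/2$ and $0\le w(t)\le w(k)\le1/4$. By (\ref{peak}),
\[
\frac\delta2\cdot\frac{|\widehat k-k|}n\le w(k)-w(\widehat k)\le\sqrt{w(k)}-\sqrt{w(\widehat k)}\le\frac{Cr_n}{\sqrt{D_n}},
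\]
where the last step uses Lemma \ref{lem3} and $W_{1,n}(\widehat k)\ge W_{1,n}(k)$. Since $|k/n-\theta|\le1/n$ and $M\log^4n/(nh)\le\Gamma_n\le D_n\le C$, it follows that
\[
|\widehat\theta-\theta|\le\frac{Cr_n}{\sqrt{\Gamma_n}}\le\frac{C}{\log^{3/2}n}\longrightarrow0 .
\]
This proves the theorem.\hfill$\Box$

\end{document}
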